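# A Simplex-Type Algorithm Can Be Well Behaved on Degenerate Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simplex-type algorithm selects a basis, solves the basic system in floating-point arithmetic, and may replace negative components by zeros. Ogryczak concluded that no such algorithm is well behaved (backward stable) once degeneracy and ill-conditioned bases are admitted. We show that a suitable choice of basis overcomes both difficulties. For a linear program whose $m\times n$ matrix $A$ has full row rank, $O(m\log m)$ pivots in exact arithmetic lead from any optimal basis to a basis on which every well-behaved linear solver yields a well-behaved solution of the program. The data are not shifted. The error constant is a polynomial in $m$ and $n$ times two factors: the condition number of $A$, and the size of the optimal solution relative to the data. Neither this constant nor the required precision depends on the condition of any basis. Under worst-case rounding, neither factor can be omitted. A second basis gives a corresponding bound for the dual. If one basis must serve both problems, an error of the order of the square root of the precision is attainable, with a constant that grows rapidly with $n$, and this order cannot be improved in general.

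## 1. INTRODUCTION

This paper concerns the last operation of the simplex method, in which a basis is turned into a vector of floating-point (fl) numbers. If the basis is degenerate and ill conditioned, the computed vector may have negative components far above the level of the computer precision $\varepsilon$. Setting them to zero spoils the residual instead. From this observation Ogryczak [11, Theorem 4.2] concluded that simplex-type algorithms are not well behaved on any sufficiently general class of linear-programming (LP) problems, even if an optimal basis is identified without error.

His definition of a simplex-type algorithm, however, admits any basis. We therefore ask: *does every LP problem have a basis whose computed basic solution is well behaved, whatever rounding errors a well-behaved linear solver commits?* The answer is yes, with constants governed by the problem as a whole and not by its bases. The basis may have to be nonoptimal, and it depends on the precision.

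Section 2 contains the definitions. In Section 3 we construct the basis by $O(m\log m)$ exact pivots from an optimal one.

Section 4 contains the principal result. It yields a simplex-type algorithm that is well behaved on every class of problems with bounded condition number of $A$ and bounded relative size of the optimal solutions. Such classes can be sufficiently general in the sense of [11], so the conclusion of that paper does not hold as stated. If some of the equations may be left out of the final solve, the condition number of $A$ also disappears.

In Section 5 we determine what remains true of the negative result under worst-case rounding. Neither bound on the class can be dropped. Moreover, a single basis used for both the primal and the dual solution can force an error of order $\sqrt\varepsilon$, whereas two bases give order $\varepsilon$.

## 2. PRELIMINARIES

We consider the problem

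$$\min\{c^Tx : Ax=b,\ x\ge 0\}, \tag{2.1}$$

where $A$ is an $m\times n$ matrix of rank $m<n$, $b\neq0$, and an optimal solution exists. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_1$ the sum of absolute values, and $(\cdot)_+$ the positive part. We put

$$\kappa=\|A\|\,\|A^+\|,\qquad \chi=\max\{\|A\|\,\|x\|/\|b\| : x\text{ is an optimal basic solution}\},$$

where $A^+$ is the pseudoinverse. In all our upper bounds, $\kappa$ and $\chi$ may be replaced by larger numbers.

The problem is *regular* if $Ax=b$ has a positive solution and $A^Ty<c$ is solvable. If perturbations of a regular problem tend to zero, then the primal and dual optimal solutions of the perturbed problems approach the optimal sets of the original one [12]. We use this fact only in Section 5.

A *basis* is a set $B$ of $m$ column indices with $A_B$ nonsingular. Its complement is $N$, and its basic solution is $x(B)$. A basis is *optimal* if $x(B)\ge0$ and its reduced costs are nonnegative. For $j\in N$ the *edge vector* $g^j$ is defined by $Ag^j=0$, $g^j_j=1$, and $g^j_k=0$ for the other $k\in N$. Every solution of $Az=b$ satisfies

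$$z=x(B)+\sum_{j\in N}z_jg^j. \tag{2.2}$$

If $i\in B$ and $g_i^j\ne0$, the *pivot* $(i,j)$ replaces $i$ by $j$ in the basis. It multiplies $|\det A_B|$ by $|g^j_i|$ and changes the basic solution $x$ to $x-(x_i/g_i^j)g^j$.

DEFINITION 2.1. The *backward error* $\beta(x)$ of $x\neq0$ is the infimum of the numbers $\beta$ such that $x$ lies within $\beta\|x\|$ of an optimal solution of a problem obtained by perturbing $A$, $b$, $c$ by at most $\beta\|A\|$, $\beta\|b\|$, $\beta\|c\|$. An algorithm is *well behaved* on a class of problems if there is a constant $k_0$ such that, for each problem in the class and all sufficiently small $\varepsilon$, its output $x^\varepsilon$ satisfies $\beta(x^\varepsilon)\le k_0\varepsilon$.

This is the usual notion, and it is the one described in words in [11]. The formula displayed there asks for optimality over the union of all perturbed feasible sets. The impossibility proof in [11] uses only closeness to a perturbed feasible set, which both versions require.

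DEFINITION 2.2. An *$\eta$-solution* of a basis $B$ is a vector $w$ with $w_N=0$ and

$$(A_B+E)w_B=b+f,\qquad \|E\|\le\eta\|A_B\|,\quad \|f\|\le\eta\|b\|.$$

A *dual $\eta$-solution* is a vector $y$ that solves $A_B^Ty=c_B$ in the same sense. Its vector of *reduced costs* is $s=c-A^Ty$.

A well-behaved linear solver, for instance one based on Householder factorization [9], returns an $\eta$-solution with $\eta=k_s\varepsilon$, where $k_s$ depends only on $m$. As in [11, Definition 4.1], an algorithm is *simplex-type* if it returns $w$ or $(w)_+$, where $w$ is the computed basic solution of some basis.

Rounding errors enter our analysis only through the following lemma.

LEMMA 2.3. *Let $\delta=6\sqrt n\,\kappa\eta\le1$.*

(1) *Every $\eta$-solution $w$ satisfies*

$$\|b-Aw\|\le3\eta\|A\|\,\|w\|. \tag{2.3}$$

(2) *If $w_N=0$ and (2.3) holds, where $b=0$ is allowed, then there is a vector $z$ with*

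$$Az=b,\qquad \|z_N\|_1\le\|z-w\|_1\le\delta\|z\|_1 .$$

(3) *The reduced costs of a dual $\eta$-solution satisfy $\|s_B\|_1\le\delta(\|c\|+\|s\|_1)$.*

*Proof.* Let $r=b-Aw$. Then $\|r\|\le\eta(\|A\|\|w\|+\|b\|)\le\eta(2\|A\|\|w\|+\|r\|)$. Since $\eta\le1/6$, this gives (1).

For (2), take $z=w+A^+r$. Then $\|z-w\|_1\le3\sqrt n\,\kappa\eta\|w\|\le\frac\delta2\|w\|_1$. Hence $\|w\|_1\le2\|z\|_1$, and the claim follows.

For (3), note that $\|A\|\|y\|\le\kappa\|c-s\|$. Thus $\|s_B\|\le\eta(\|A\|\|y\|+\|c\|)\le2\kappa\eta(\|c\|+\|s\|)$, and $\|s_B\|_1\le\sqrt n\|s_B\|$. ∎

## 3. A PIVOTING PROCEDURE

By Lemma 2.3, we need a basis such that every solution of $Az=b$ with a small nonbasic part is nearly nonnegative. We construct it by making each basic variable either safely positive or uniformly small. All operations in this section are exact.

Put

$$q=m\,(3+2\lceil\log_2m\rceil),\qquad L=8mq,\qquad \lambda=\lambda(m)=2mL .$$

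Fix $0<\delta\le1/\lambda$, and let $\omega=\lambda\delta\le1$. For an index set $K$ define

$$\|z\|_K=\sum_ip_i|z_i|,\qquad p_i=\begin{cases}\omega,&i\in K,\\ 1,&i\notin K.\end{cases}$$

The procedure maintains a basis $B$ and a set $K\subset B$ such that $x=x(B)$ satisfies $x_K\ge0$. Basic variables outside $K$ may be negative. Initially $B=K=B^*$, where $B^*$ is a given basis with $x^*=x(B^*)\ge0$. In each state we compute

$$\rho_i=\max\Big\{1,\max_{j\in N}|g^j_i|\Big\}\quad(i\in K),\qquad G=\max\Big\{L,\max_{j\in N}\|g^j\|_K\Big\},\qquad \tau=\frac{\|x\|_K}{mG}>0,$$

and execute the first of the following steps that applies.

*Step 1.* If $x_i\le\tau\rho_i$ for some $i\in K$, choose $i\in K$ with the smallest ratio $x_i/\rho_i$. If $\rho_i>1$, perform a pivot $(i,j)$ with $|g^j_i|=\rho_i$. In either case delete $i$ from $K$.

*Step 2.* If $G=L$, stop.

*Step 3.* Choose $g=g^j$ with $\|g\|_K=G$, and let $H=\{i:p_i|g_i|\ge2\}$. Choose $h\in H$ so that $\theta=-x_h/g_h$ minimizes

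$$\varphi(t)=\sum_{i\in H}p_i|x_i+tg_i|\qquad(t\in\mathbb R).$$

(a) If $x_K+\theta g_K>0$, perform the pivot $(h,j)$.

(b) Otherwise, let $i\in K$ be the index of a component that vanishes first on the segment from $x$ to $x+\theta g$. Perform the pivot $(i,j)$ and delete $i$ from $K$.

Exchanging columns to increase a determinant is a classical way to bound a tableau [8, 10]. The minimization of $\varphi$ is the weighted-median step of $\ell_1$ approximation [1]. Here the two devices are combined so that no step enlarges $\|x\|_K$ by more than a factor $1+1/m$. A loss of a fixed factor at each step would produce an exponential constant.

LEMMA 3.1. *The steps are well defined and preserve the relations $K\subset B$ and $x_K\ge0$. Step 1 multiplies $\|x\|_K$ by at most $1+1/m$, and Step 3 multiplies it by at most $1+1/q$. The pivot in Step 3(b) satisfies $|g_i|\ge\rho_i/(4m)$.*

*Proof.* Deleting from $K$ the index of a zero component does not change $\|x\|_K$.

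Consider Step 1. If there is no pivot, then $x_i\le\tau$, and the norm grows by at most $\tau\le\|x\|_K/m$. If there is a pivot, then $x$ moves by $\pm(x_i/\rho_i)g^j$. A component $k\in K$ changes by at most $(x_i/\rho_i)\rho_k\le x_k$, so it stays nonnegative. The norm grows by at most $\tau G=\|x\|_K/m$.

Consider Step 3. Here $G>L\ge24m$, and $x_i>\tau\rho_i>0$ for all $i\in K$. The vector $g$ has at most $m+1$ nonzero components, so those outside $H$ contribute less than $2(m+1)\le G/2$ to $\|g\|_K$. Therefore

$$\sum_{i\in H}p_i|g_i|\ge G/2 .$$

In particular $H$ is nonempty, and the components outside $H$ contribute at most $2m$. We have $H\subset B$, because $p_jg_j=1$.

The function $\varphi$ is convex and piecewise linear, and it attains its minimum at a breakpoint. Thus $h$ exists, and $\varphi(\theta)\le\varphi(0)\le\|x\|_K$. By the triangle inequality,

$$|\theta|\,G/2\le\varphi(\theta)+\varphi(0)\le2\|x\|_K,\qquad\text{that is,}\qquad|\theta|\le4m\tau .$$

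The terms with indices in $H$ do not increase in sum, so

$$\|x+\theta g\|_K\le\|x\|_K+2m|\theta|\le(1+8m/G)\|x\|_K\le(1+1/q)\|x\|_K .$$

By convexity this bound holds on the whole segment from $x$ to $x+\theta g$.

In case (a) we have $h\notin K$, since component $h$ becomes zero. In case (b) the components in $K$ stay nonnegative by the choice of $i$. Moreover $\tau\rho_i<x_i\le|\theta||g_i|\le4m\tau|g_i|$, which gives the bound on the pivot. ∎

LEMMA 3.2. *The procedure stops after at most $q$ executions of Steps 1 and 3.*

*Proof.* Let $\Delta(K)$ be the largest value of $|\det A_{B'}|$ over all bases $B'\supset K$, and put

$$\Phi=\log_2\frac{\Delta(K)}{|\det A_B|}.$$

Then $\Phi\ge0$ always, and $\Phi=0$ initially. We claim that for $i\in K$

$$\Delta(K\setminus\{i\})\le m\rho_i\,\Delta(K). \tag{3.1}$$

Let $B'$ attain the left side. If $i\in B'$, there is nothing to prove. Otherwise, expand $\det(A_B^{-1}A_{B'})$ along the row indexed by $i$. The entry in column $j$ is zero for $j\in B'\cap B$, and it equals $-g^j_i$ for $j\in B'\setminus B$. Its cofactor is $\pm\det(A_B^{-1}A_{B'_j})$, where $B'_j=(B'\setminus\{j\})\cup\{i\}$. For $j\notin B$ the set $B'_j$ contains $K$. Hence

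$$|\det A_{B'}|\le\sum_{j\in B'\setminus B}|g_i^j|\,|\det A_{B'_j}|\le m\rho_i\Delta(K),$$

which proves (3.1).

Step 1 multiplies $|\det A_B|$ by $\rho_i$, and Step 3(b) multiplies it by at least $\rho_i/(4m)$. By (3.1), each of these steps increases $\Phi$ by at most $\log_2(4m^2)$. Together they occur at most $m$ times, since each deletes an index from $K$.

Step 3(a) leaves $K$ unchanged, and its pivot satisfies $|g_h|\ge2$ because $p_h=1$. It therefore decreases $\Phi$ by at least $1$, and can occur at most $m\log_2(4m^2)$ times. The total is at most $m(3+2\log_2m)\le q$. ∎

THEOREM 3.3. *Let $A$ have rank $m$, let $b\ne0$, let $x^*=x(B^*)\ge0$, and let $0<\delta\le1/\lambda$. After at most $q$ pivots and $O(mnq)$ arithmetic operations, the procedure returns a basis $B$ and a set $K\subset B\cap B^*$ with the following properties.*

(1) *If $Az=b$ and $\|z_N\|_1\le\delta\|z\|_1$, then*

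$$z_K>0,\qquad\|z\|_1\le15\|x^*\|_1,\qquad\sum_{i\notin K}|z_i|\le15\lambda\delta\|x^*\|_1 .$$

(2) *If $Az=0$ and $\|z_N\|_1\le\delta\|z\|_1$, then $z=0$.*

*Proof.* Forming the edge vectors costs $O(m^2n)$ operations, and each step costs $O(mn)$. By Lemmas 3.1 and 3.2, the final basic solution $x$ satisfies

$$\|x\|_K\le(1+1/m)^m(1+1/q)^q\,\omega\|x^*\|_1\le e^2\omega\|x^*\|_1 .$$

In the final state we also have $\|g^j\|_K\le L$ for all $j\in N$, and $x_i>\tau\rho_i$ for all $i\in K$, where $\tau=\|x\|_K/(mL)$.

Let $z$ be as in (1). Since $\omega\|z\|_1\le\|z\|_K$, we have $\|z_N\|_1\le\|z\|_K/(2mL)$. By (2.2),

$$\|z\|_K\le\|x\|_K+L\|z_N\|_1\le\|x\|_K+\tfrac12\|z\|_K. \tag{3.2}$$

Hence $\|z\|_K\le2\|x\|_K\le15\omega\|x^*\|_1$, which gives both norm bounds. It also gives $\|z_N\|_1\le\tau$. By (2.2) again, $z_i\ge x_i-\rho_i\tau>0$ for $i\in K$.

For (2), inequality (3.2) holds with $x$ replaced by $0$. ∎

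## 4. PRINCIPAL RESULT

Put

$$k(m,n)=96\sqrt{mn}\,\lambda(m)=O\big(m^{7/2}n^{1/2}\log 2m\big).$$

THEOREM 4.1. *Let $B^*$ be an optimal basis of (2.1), let $x^*=x(B^*)$, and suppose that $k\kappa\eta\le1$, where $k=k(m,n)$. Let $B$ be the basis obtained from $B^*$ by the procedure of Section 3 with $\delta=6\sqrt n\,\kappa\eta$.*

*Then $A_B+E$ is nonsingular whenever $\|E\|\le\eta\|A_B\|$. For every $\eta$-solution $w$ of $B$ there is a vector $\tilde x\ge0$, vanishing outside $B^*$, such that*

$$\|(w)_+-\tilde x\|\le\|w-\tilde x\|\le k\kappa\eta\|x^*\|,\qquad\|A\tilde x-b\|\le k\kappa\eta\|A\|\,\|x^*\| .$$

*The vector $\tilde x$ is an exact optimal solution of (2.1) with $b$ replaced by $A\tilde x$.*

*Proof.* The hypothesis implies $\lambda\delta\le1$. Let $z$ be the vector given by Lemma 2.3. Define $\tilde x$ to agree with $z$ on $K$ and to vanish elsewhere. By Theorem 3.3 we have $\tilde x\ge0$ and

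$$\|z-\tilde x\|_1\le15\lambda\delta\|x^*\|_1,\qquad\|w-z\|_1\le\delta\|z\|_1\le15\delta\|x^*\|_1 .$$

Since $\lambda\ge15$ and $\|x^*\|_1\le\sqrt m\|x^*\|$, the sum of these two bounds is at most $16\lambda\delta\sqrt m\|x^*\|=k\kappa\eta\|x^*\|$. The residual bound follows from $A\tilde x-b=A(\tilde x-z)$. Taking the positive part cannot increase the distance to a nonnegative vector.

The reduced costs of $B^*$ are nonnegative and vanish on $B^*\supset K$. Thus $\tilde x$ is optimal for the right-hand side $A\tilde x$, by complementary slackness.

Finally, suppose that $(A_B+E)v_B=0$ and $v_N=0$. Lemma 2.3(2) with $b=0$ gives $z\in\ker A$ with $\|z_N\|_1\le\|z-v\|_1\le\delta\|z\|_1$. By Theorem 3.3(2) we get $z=0$, and hence $v=0$. ∎

COROLLARY 4.2. *If $4k\kappa\chi\eta\le1$, then for every $\eta$-solution $w$ of this basis*

$$\beta(w)\le2k\kappa\chi\eta\qquad\text{and}\qquad\beta((w)_+)\le2k\kappa\chi\eta .$$

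*Consequently, consider the simplex-type algorithm that finds an optimal basis and applies the procedure exactly, and then uses any well-behaved linear solver. It is well behaved on every class of $m\times n$ problems with bounded $\kappa$ and $\chi$. The threshold on $\varepsilon$ is the same for all problems of the class.*

*Proof.* Let $\alpha=k\kappa\chi\eta\le1/4$, and let $x$ be $w$ or $(w)_+$. Theorem 4.1 gives $\|A\tilde x-b\|\le\alpha\|b\|$ and $\|x-\tilde x\|\le\alpha\|b\|/\|A\|$. Hence $\|x\|\ge(1-2\alpha)\|b\|/\|A\|\ge\|b\|/(2\|A\|)$, and $\|x-\tilde x\|\le2\alpha\|x\|$. ∎

EXAMPLE 4.3. For $0<\gamma\le1/2$ let

$$A=\begin{pmatrix}1&1&1&0&0\\0&\gamma&-\gamma&1&-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad c=(0,\gamma,\gamma,2,2)^T. \tag{4.1}$$

This problem is regular, with $\kappa\le\sqrt{3/2}$ and $\chi=\sqrt3$. Its only optimal solution is the first unit vector. Its optimal bases are $\{1,2\}$ and $\{1,3\}$. Both are degenerate, and both have condition number at least $1/\gamma$. Perturbing $b_2$ by $\mp\eta$ gives each of them an $\eta$-solution with a component $-\eta/\gamma$. For small $\eta$, the procedure makes one pivot and stops at $\{1,4\}$ or $\{1,5\}$, where $A_B$ is orthogonal.

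The regular $2\times5$ problems with $\kappa,\chi\le2$ thus form a class that contains degenerate problems with arbitrarily ill-conditioned optimal bases. These are the two requirements for a sufficiently general class in [11]. Nevertheless Corollary 4.2 applies to it. The argument of [11] assumes that the output must come from an optimal basis, since otherwise it would not converge to the optimal set. In (4.1), the nonoptimal basis $\{1,4\}$ generates the optimal vertex as well.

The factor $\kappa$ disappears if equations may be omitted from the final solve. This amounts to leaving artificial variables in the basis.

COROLLARY 4.4. *Let $k'=2k(m,2m)$ and $k'\eta\le1$. Every optimal basis $B^*$ contains a nonsingular square submatrix $A_{IJ}$, possibly empty, with the following property. Let $w_J$ be any $\eta$-solution of $A_{IJ}w_J=b_I$, and let $w$ vanish outside $J$. Then $w$ and $(w)_+$ lie within $k'\eta\|x^*\|$ of an optimal solution of (2.1) with $b$ perturbed by at most $k'\eta\|A\|\,\|x^*\|$. The submatrix is found by at most $q$ exact pivots.*

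*Proof.* Apply the procedure to $\hat A=(A_{B^*},\ \|A\|I_m)$, starting from $B^*$. The singular values of $\hat A$ lie between $\|A\|$ and $\sqrt2\|A\|$. The final basis consists of a set $J\subset B^*$ and of the unit columns for the rows outside some set $I$. Then $A_{IJ}$ is square and nonsingular.

Extend $w_J$ by those values of the basic artificial variables that satisfy the omitted equations exactly. The residual is that of the square subsystem, so the extended vector satisfies (2.3) for $\hat A$. The proof of Theorem 4.1 used no other property of $w$. Since $K\subset B^*$, the resulting $\tilde x$ has no artificial components. ∎

A dual solution is obtained from a second basis.

COROLLARY 4.5. *Let $c\ne0$, let $s^*$ be the reduced costs of $B^*$, and suppose that $k(n,n)\kappa\eta\le1$. In $O(n\log n)$ exact pivots one can find a basis $B'$ with the following property. For every dual $\eta$-solution $y$ of $B'$ there is a vector $\tilde c$ with*

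$$\|\tilde c-c\|\le k(n,n)\kappa\eta\,(\|c\|+\|s^*\|)$$

*such that $y$, together with any $\tilde x$ from Theorem 4.1, is an optimal primal-dual pair for the data $(A,A\tilde x,\tilde c)$.*

*Proof.* Let the columns of $Z$ form a basis of $\ker A$. The vectors $s=c-A^Ty$ are exactly the solutions of $Z^Ts=Z^Tc$, and the bases of $Z^T$ are the complements of the bases of $A$. Append a variable $s_0$ and the equation $s_0=\|c\|$. The new system has $n-m+1\le n$ equations, each of its bases contains the index $0$, and $(\|c\|,s^*)$ is a nonnegative basic solution.

Apply Theorem 3.3 to this system with $\delta=6\sqrt n\,\kappa\eta$, and let $B'$ be the final nonbasic set. By Lemma 2.3(3), the vector $(\|c\|,s)$ satisfies the hypothesis of Theorem 3.3(1). Hence there is $\tilde s\ge0$, vanishing on $B^*$, with

$$\|s-\tilde s\|_1\le15\lambda(n)\delta(\|c\|+\|s^*\|_1)\le k(n,n)\kappa\eta(\|c\|+\|s^*\|).$$

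Take $\tilde c=A^Ty+\tilde s$, and note that $\tilde x^T\tilde s=0$. ∎

REMARK 4.6. The impossibility claim of [11] is also made for the system $Ax=b$, $x\ge0$ alone. Good behavior then means that the relative residual and the relative negative part are of order $\varepsilon$ [11, Corollary 3.3]. For this system, neither a bound on $\chi$ nor exact arithmetic is needed.

Indeed, apply Theorem 4.1 with $c=0$. As $\eta\to0$, the vector $\tilde x$ tends to $x^*$, because it vanishes outside $B^*$ and $A\tilde x\to b$. Hence $\|(-w)_+\|\le2k\kappa\eta\|w\|$ for all sufficiently small $\eta$. Now run through all sets of $m$ columns in fl arithmetic, skipping those on which the solver breaks down. Accept the first computed $w$ with $\|(-w)_+\|\le3k\kappa\eta\|w\|$. This inefficient algorithm stops, and it is well behaved on every class with bounded $\kappa$.

Earlier analyses address different properties. Bartels and Golub [2, 3] ensure that the basic systems are solved stably, which is our hypothesis on the solver. Casablanca et al. [4] show that an fl simplex method reproduces the exact pivot decisions once the tolerance and $\varepsilon$ are below problem-dependent thresholds. Fletcher [5] obtains termination under roundoff by truncating small quantities, and Fletcher and Hall [6] report that the truncations can become significant. The EXPAND procedure [7] lets nonbasic variables leave their bounds. We know of no earlier backward-error bound for a recomputed basic solution that is independent of the condition of the bases.

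## 5. LIMITS OF GOOD BEHAVIOR

As in [11], the lower bounds of this section allow the solver to return any $\eta$-solution. They are not claims about the errors of one particular solver. We first show that both factors in Corollary 4.2 are needed.

THEOREM 5.1. *There is an absolute constant $a>0$ for which the following statements hold.*

(1) *There are regular $2\times3$ problems with $\chi=\sqrt3$ and arbitrarily large $\kappa$ such that, for all sufficiently small $\eta$, every basis has an $\eta$-solution $w$ with $\min\{\beta(w),\beta((w)_+)\}\ge a\kappa\eta$.*

(2) *There are regular $3\times5$ problems with $\kappa\le2$ and arbitrarily large $\chi$ for which the same is true with $a\chi\eta$ in place of $a\kappa\eta$. All optimal basic solutions of these problems are nondegenerate.*

*Proof.* For a regular problem, a nonoptimal vector has positive backward error. So a basis needs no further attention if neither its basic solution nor the positive part of that solution is optimal.

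(1) Delete the last two variables from (4.1). The problem remains regular, and $\kappa=\sqrt{3/2}/\gamma$. The basis $\{2,3\}$ gives the nonoptimal vector $(0,\frac12,\frac12)$. The basis $\{1,2\}$ has the $\eta$-solution $w=(1+\eta/\gamma,-\eta/\gamma,0)$, and $\{1,3\}$ is symmetric to it.

For small $\eta$ we have $\|w\|\le2$, so $\beta(w)\ge\eta/(2\gamma)$. The residual of $x=(w)_+$ has norm $\eta/\gamma$. A backward error $\beta<1$ allows a residual of at most $\beta(3\|A\|\|x\|+\|b\|)\le12\beta$. Hence $\beta(x)\ge\eta/(12\gamma)$.

(2) For $M\ge2$, minimize $x_4$ subject to $x\ge0$ and

$$x_1/M-x_2=1,\qquad x_1/M+x_3=2,\qquad x_4/M-x_5=1/M .$$

The vectors $x=(\frac32M,\frac12,\frac12,2,1/M)$ and $y=(1,-2,1)$ show that the problem is regular. Its optimal set is the segment between

$$u=(M,0,1,1,0)\qquad\text{and}\qquad v=(2M,1,0,1,0),$$

and its only dual solution is $(0,0,M)$. We have $\kappa\le2$ and $M/2\le\chi\le2M$. Every basis other than those of $u$ and $v$ omits $x_1$ or $x_4$, and so needs no further attention.

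Add $\eta$ to the entry $(3,1)$ of the basis of $u$, and subtract $\eta$ from that entry for $v$. The resulting $\eta$-solution $w$ differs from $u$ or $v$ only in the component

$$w_4=1-\eta M^2\qquad\text{or}\qquad w_4=1+2\eta M^2,$$

respectively. For small $\eta$ we have $w=(w)_+$.

Let $\beta\le M\eta$ be admissible for $w$ in Definition 2.1; if there is no such $\beta$, we are done. Let $(\tilde A,\tilde b,\tilde c)$ be the perturbed data and $\tilde x$ the nearby optimal solution. Let $\tilde y$ be a dual solution, with reduced costs $\tilde s\ge0$. For small $\eta$, regularity gives $\|\tilde y\|\le2M$.

The vector $z=(0,-1,2,1,0)$ satisfies $Az=b$. Therefore, with absolute constants in the $O$-terms,

$$w_4+O(\beta M)=\tilde c^T\tilde x=\tilde b^T\tilde y=(\tilde c-\tilde s)^Tz+O(\beta M)=1+\tilde s_2-2\tilde s_3-\tilde s_4+O(\beta M).$$

Near $u$, complementary slackness gives $\tilde s_3=\tilde s_4=0$, so $w_4\ge1-O(\beta M)$. Near $v$ it gives $\tilde s_2=\tilde s_4=0$, so $w_4\le1+O(\beta M)$. In both cases $\eta M^2=O(\beta M)$, which proves (2). ∎

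Part (1) is a precise form of the effect observed in [11]. Part (2) shows that good behavior can also fail at nondegenerate vertices, when the optimal solution is not unique.

An ordinary simplex code computes the primal and the dual solution from the same basis. The next theorem gives the cost of this restriction. The scaled maximum-volume bases in its proof are familiar from the preconditioning of interior-point methods [13].

THEOREM 5.2.

(1) *Let $0<\eta\le1/4$ and $\gamma=\sqrt\eta$. Every basis of (4.1) has either an $\eta$-solution with a component at most $-\sqrt\eta$, or a dual $\eta$-solution with a reduced cost at most $-\sqrt\eta$.*

(2) *Let $x^*$ and $s^*$ be the basic solution and the reduced costs of an optimal basis of (2.1). Put $X=\|x^*\|_1$ and $Y=\|c\|+\|s^*\|_1$. Suppose that $\omega=(12n^{3/2}\kappa\eta)^{1/2}\le1$, and let $C=2(2n+3)^{n+1}$. Then some basis has the following property. For each of its $\eta$-solutions $w$, and each of its dual $\eta$-solutions with reduced costs $s$, there are $\tilde x,\tilde s\ge0$ such that*

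$$\tilde x^T\tilde s=0,\qquad\|w-\tilde x\|_1\le C\omega X,\qquad\|s-\tilde s\|_1\le C\omega Y .$$

*Proof.* (1) There are nine bases. The bases $\{1,2\}$ and $\{1,3\}$ have $\eta$-solutions with a component $-\eta/\gamma$. For the others, the exact solutions already violate a sign condition:

| Basis | Violation |
|---|---|
| $\{2,3\}$ | $s_1=-\gamma$ |
| $\{1,4\}$, $\{1,5\}$ | $s_2=-\gamma$, $s_3=-\gamma$, respectively |
| $\{2,4\}$, $\{3,5\}$ | $x_4=-\gamma$, $x_5=-\gamma$, respectively |
| $\{3,4\}$, $\{2,5\}$ | $s_1=-3\gamma$ |

(2) Let $\delta=6\sqrt n\,\kappa\eta=\omega^2/(2n)$. For disjoint index sets $K$ and $K'$, put $p_i=\omega$ on $K$, $p_i=1/\omega$ on $K'$, and $p_i=1$ elsewhere. Define

$$P(v)=\sum_ip_i|v_i|,\qquad D(v)=\sum_i|v_i|/p_i .$$

We maintain a number $\ell\ge1$, a solution $\bar x$ of $A\bar x=b$, and a vector $\bar s\in c+\operatorname{range}A^T$ such that

$$\bar x_K>0,\qquad\bar s_{K'}>0,\qquad P(\bar x)\le\ell\omega X,\qquad D(\bar s)\le\ell\omega Y .$$

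Initially $\ell=1$, $\bar x=x^*$, $\bar s=s^*$, and $K$, $K'$ are the supports of these vectors.

Choose a basis $B$ that maximizes $|\det A_B|/\prod_{i\in B}p_i$. Then $p_i|g_i^j|\le p_j$ for all $i\in B$ and $j\in N$. By (2.2), $P(v)\le nP(v_N)$ for $v\in\ker A$. For $v\in\operatorname{range}A^T$ we have $v_j=-\sum_{i\in B}g^j_iv_i$, and hence $D(v)\le nD(v_B)$.

Let $w$ and $s$ come from $\eta$-solutions of $B$, and let $z$ be associated with $w$ by Lemma 2.3. All weights lie between $\omega$ and $1/\omega$, so that lemma gives

$$P(z_N)\le\frac{P(z)}{2n},\qquad D(s_B)\le\frac{\omega Y+D(s)}{2n}.$$

Applying the preceding inequalities to $z-\bar x$ and $s-\bar s$, we obtain

$$P(z)\le(n+1)P(\bar x)+\tfrac12P(z),\qquad D(s)\le(n+1)D(\bar s)+\tfrac12\big(\omega Y+D(s)\big).$$

Therefore

$$P(z)\le(2n+3)\ell\omega X,\qquad D(s)\le(2n+3)\ell\omega Y. \tag{5.1}$$

Suppose that some such $z$ has a nonpositive component in $K$. Move $\bar x$ toward $z$ until a component in $K$ first vanishes, and delete the indices of the vanishing components from $K$. The deletion leaves $P(\bar x)$ unchanged and does not increase $D(\bar s)$. By (5.1) and convexity, the maintained relations hold with $(2n+3)\ell$ in place of $\ell$. Proceed symmetrically if some $s$ has a nonpositive component in $K'$. In either case, choose $B$ anew.

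After at most $n$ such changes we have $\ell\le(2n+3)^n$, and $z_K>0$ and $s_{K'}>0$ for all the vectors in question. Let $\tilde x$ and $\tilde s$ be the restrictions of $z$ and $s$ to $K$ and $K'$, extended by zeros. Then

$$\|z-\tilde x\|_1\le P(z),\qquad\|w-z\|_1\le\delta\|z\|_1\le P(z),\qquad\|s-\tilde s\|_1\le D(s).$$

The claim follows from (5.1). ∎

Part (1) does not depend on the pivot rule. With a fixed tolerance smaller than $\sqrt\eta$, rounding errors can make every basis of (4.1) fail the usual primal-dual optimality test, although $\kappa$ and $\chi$ are below $2$. Theorem 4.1 and Corollary 4.5 give errors of order $\eta$ on the same problem by using two bases.

## 6. CONCLUSION

Degeneracy and ill-conditioned bases do not by themselves prevent good behavior of a simplex-type algorithm. From an optimal basis, $O(m\log m)$ exact pivots reach a basis that any well-behaved linear solver can use safely. The resulting backward error is at most a polynomial in the dimensions times $\kappa\chi\eta$. Under worst-case rounding, the factors $\kappa$ and $\chi$ are each unavoidable, and using one basis for both the primal and the dual solution can raise the error from order $\eta$ to order $\sqrt\eta$.

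Two questions remain open. We have not analyzed the procedure of Section 3 when its own pivots are performed in working precision. We also do not know whether the constant in Theorem 5.2(2) can be made polynomial in $n$.
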